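\documentclass[a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem{Corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[equation]{Definition}
\newtheorem{Notation}[equation]{Notation}
\newtheorem{Example}[equation]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\freq}{\mathsf{Freq}}
\newcommand{\ket}[1]{|#1\rangle}
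\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{Quantum catalysts and nonlinear representation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A catalyst is a quantum system that takes part in a symmetric operation and is handed back in its original state. Guided by the piecewise linear Schur lemma for equivariant neural networks, we study catalysts through the nonlinear equivariant maps they induce. For a compact connected Lie group, we show that finite dimensional catalysts convert one state into another exactly when the stabilizer of the first is contained in that of the second. For time translations, this says that catalysts create overtones but never undertones, and proves a conjecture of Shiraishi and Takagi. The obstruction persists for infinite dimensional catalysts with exponential energy tails, and it can fail for every stretched exponential tail. For tori we determine exactly what arbitrary catalysts can do.
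\end{abstract}

\subjclass[2020]{Primary: 81P45; Secondary: 22E70, 46L53.}
\keywords{Correlated catalysis, asymmetry, quantum coherence, nonlinear equivariant maps.}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A quantum channel that respects a symmetry is a linear equivariant map, so Schur's lemma applies to it. If the symmetry is translation in time, then the output can only oscillate at frequencies present in the input.

This changes when the channel may use a \emph{catalyst}, an auxiliary system whose reduced state is the same before and after the operation. The state of the catalyst has to fit the input, and so the output depends on the input nonlinearly. What is left of Schur's lemma?

Gibson, Tubbenhauer and Williamson \cite{GTW} answered the analogous question for equivariant neural networks. Given simple real representations $L$ and $K$ of a finite group, they show that a nonzero piecewise linear equivariant map $L\to K$ exists if and only if $\ker L\subset\ker K$. For cyclic groups this means that a nonlinearity feeds a frequency only into its multiples. We will see that the same law governs catalysts, and we will find the point at which it breaks down.

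\subsection{What we prove}

We begin with the smallest interesting case. Suppose that all energies are integers, and write $\ket{x}$ for a unit vector of energy $x$. The state
\[
\tfrac{1}{\sqrt2}\big(\ket{0}+\ket{2}\big)
\]
oscillates with frequency $2$. It is known that a finite dimensional catalyst can turn it into a state of frequency $4$, an \emph{overtone}. Can a catalyst also produce frequency $1$, an \emph{undertone}?

An equivariant map cannot, because the input is fixed by translation through time $\pi$ and the output is not. However, one input can have many catalysts, and that translation might permute them. Classical frequency dividers work in just this way: they lock onto one of two phases and remember which one.

The answer depends on the tail of the energy distribution of the catalyst. Write $\tau$ for its state and $H$ for its Hamiltonian.
\begin{center}
\begin{tabular}{lc}
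\toprule
Catalyst & Frequencies that can be produced\\
\midrule
none & $0,\pm2$\\
finite dimensional & $2\Z$\\
$\tr(\tau e^{\epsilon|H|})<\infty$ for some $\epsilon>0$ & $2\Z$\\
$\tr(\tau e^{|H|^{a}})<\infty$, for any fixed $0<a<1$ & $\Z$\\
\bottomrule
\end{tabular}
\end{center}
The last line is fragile. If we mix any amount of white noise into the input, then no catalyst at all produces an undertone.

\subsection{Main contributions}

Let $G_\rho$ be the stabilizer of a state $\rho$, let $G_{\supp\rho}$ be the stabilizer of its support, and let $G^\circ$ be the identity component of $G$.
\begin{enumerate}[label=(\roman*)]
\item For a compact Lie group $G$, finite dimensional catalysts take $\rho$ arbitrarily close to $\sigma$ if and only if $G_\rho\cap G^\circ\subset G_\sigma$. See Theorem \ref{T:Main}.
\item We deduce the conjecture of Shiraishi and Takagi \cite{ST}: under time translations, $\rho$ can be converted into $\sigma$ if and only if every frequency of $\sigma$ is an integer combination of frequencies of $\rho$. See Theorem \ref{T:Conjecture}.
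\item The condition in (i) is necessary for every Lie group and every analytic catalyst, in any dimension. See Theorem \ref{T:Analytic}.
\item For arbitrary catalysts, $G_\rho\cap(G_{\supp\rho})^\circ\subset G_\sigma$ is necessary. For tori it is also sufficient, and stretched exponential tails are enough. See Theorems \ref{T:Support} and \ref{T:Torus}.
\end{enumerate}

\subsection{Related work}

The linear theory is that of modes of asymmetry \cite{MS14}. Lostaglio and M\"uller \cite{LM} and Marvian and Spekkens \cite{MS19} proved that, for connected groups, a finite dimensional catalyst cannot produce an asymmetric state from a symmetric one. For time translations, the strongest results known to us are those of Shiraishi and Takagi \cite{ST}; see also the independent work of Kondra, Ganardi and Streltsov \cite{KGS}. There, inclusion of the \emph{integer} spans of the frequencies is shown to be sufficient, and inclusion of the \emph{rational} spans to be necessary. The conjecture is that the integer condition is necessary too. The example above lies in the gap. The reference systems of \cite{Ab} and the marginal catalysts of \cite{TS} are not returned in their original joint state, and so are not catalysts in our sense.

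Several of our tools are borrowed. The form of Theorem \ref{T:Main}, and the bump function used to prove one half of it, come from \cite{GTW}. Turning a many-copy protocol into a catalyst goes back to \cite{DFLY,SS}. Lemma \ref{L:Memory} collects known facts on fixed points of channels \cite{Fr,Li,KI}, which we prove in the generality we need. Proposition \ref{P:Key} can be read as a higher order version of the Wigner--Araki--Yanase theorem \cite{AY}. Its proof uses twisted transfer operators, as in the theory of string order \cite{PWSVC}, and analyticity was used for pure uncorrelated catalysts in \cite{MS13}. Invariance of the support also plays a role in coherence distillation \cite{Ma}.

As far as we know, the necessity statements in (i)--(iv), beyond the cases just described, and the construction of undertones are new.

\section{Catalysts and nonlinear equivariant maps}

\subsection{Covariant channel crash course}

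Let $G$ be a Lie group. A \emph{system} is a separable complex Hilbert space with a strongly continuous unitary action of $G$. We denote the operator by which $g\in G$ acts by $g$ as well. A \emph{state} is a positive operator of trace one, and a unit vector $\xi$ stands for the state $\ket{\xi}\bra{\xi}$. The group acts on operators by $g\cdot X=gXg^{-1}$.

A \emph{covariant channel} is an equivariant, completely positive, trace preserving map between spaces of trace class operators. A \emph{covariant instrument} is a finite family of equivariant completely positive maps with a common source, whose direct sum is trace preserving. One thinks of it as a measurement, with one map for each outcome.

\begin{Notation}
The support $\supp\rho$ of a state is the closure of its range. We write $G_\rho$ for the stabilizer of $\rho$, and $G_{\supp\rho}$ for the group of elements mapping $\supp\rho$ onto itself. Distances between states are in the trace norm, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.
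\end{Notation}

\begin{Definition}
A \emph{machine} from $S$ to $S'$ is a covariant channel $\Lambda$ from $S\otimes C$ to $S'\otimes C$, for some system $C$. Given a state $\rho$ on $S$, a state $\tau$ on $C$ is a \emph{catalyst} for $\rho$, with \emph{output} $\sigma$, if
\[
\tr_{S'}\Lambda(\rho\otimes\tau)=\tau,\qquad \tr_{C}\Lambda(\rho\otimes\tau)=\sigma.
\]
We say that $\rho$ \emph{reaches} $\sigma$ with a given class of catalysts if $\sigma$ is a limit of outputs of catalysts in that class. The machine may vary along the limit.
\end{Definition}

This is the usual notion of correlated catalysis. The catalyst is returned exactly, but may become correlated with the output. We call it finite dimensional if $C$ is.

\begin{Definition}
A state $\tau$ is \emph{analytic} if $g\mapsto g\tau^{1/2}$ is a real analytic map from $G$ to the Hilbert--Schmidt operators.
\end{Definition}

\begin{Example}\label{E:Analytic}
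Every state on a finite dimensional system is analytic. If $G=\R$ acts by $e^{-itH}$ and $\tr(\tau e^{\epsilon|H|})<\infty$ for some $\epsilon>0$, then $e^{-itH}\tau^{1/2}$ is holomorphic for $|\mathrm{Im}\,t|<\epsilon/2$, so $\tau$ is analytic. The same holds if $G$ is a torus. In that case we fix a norm on the character lattice and let $|H|$ act on the $\mu$-weight space by $|\mu|$.
\end{Example}

\begin{Example}\label{E:Register}
Let $G$ be compact and let $C=\ell^2(G/G^\circ)$ be the permutation representation. Measuring in the standard basis and making two copies of the result is a machine with trivial input system. The basis vector $\delta$ of the identity coset is a catalyst with output $\delta$. Thus catalysts can break every symmetry outside of $G^\circ$.
\end{Example}

\subsection{From programs to catalysts}

All of our catalysts will come from procedures that use the input many times.

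\begin{Definition}
A \emph{program} is a finitely branching rooted tree with at least one edge, together with the following data. Each vertex $v$ has a system $C_v$, its \emph{memory}, and all leaves have the same memory as the root. Each nonleaf $v$ has a covariant instrument $(\Lambda_w)_w$, indexed by its children, where $\Lambda_w$ goes from $S\otimes C_v$ to $S'\otimes C_w$.

Given $\rho$ and an initial state $\omega_{\mathrm{root}}=\tau_0$, we put
\[
\omega_w=\tr_{S'}\Lambda_w(\rho\otimes\omega_v),\qquad
\sigma_w=\tr_{C_w}\Lambda_w(\rho\otimes\omega_v),\qquad
T=\sum_{v\text{ nonleaf}}\tr\omega_v.
\]
The program \emph{restores} $\tau_0$ if $T<\infty$ and $\omega_w$ is a multiple of $\tau_0$ at every leaf $w$.
\end{Definition}

So each step receives one fresh input and emits one output. The number $\tr\omega_v$ is the probability of visiting $v$, and $T$ is the expected number of steps. We will describe programs in words. The system $S'$ will be finite dimensional, unused inputs are discarded, and steps with no specified output emit the maximally mixed state.

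\begin{Lemma}\label{L:Program}
If a program restores $\tau_0$, then $\tau=T^{-1}\bigoplus_{v\text{ nonleaf}}\omega_v$ is a catalyst for $\rho$ with output $T^{-1}\sum_w\sigma_w$. The machine depends only on the program.
\end{Lemma}

\begin{proof}
Let $C=\bigoplus_{v\text{ nonleaf}}C_v$. The machine measures $v$ and applies its instrument. On outcome $w$ it places the memory in the summand $C_w$, or in the root summand if $w$ is a leaf. Every summand of $\tau$ other than the root is then reproduced by its parent. Since $T<\infty$, the leaves have total probability one, and together they reproduce $T^{-1}\tau_0$.
\end{proof}

\subsection{Catalysts as activation functions}

In this subsection $G$ is compact, and $S$ and $S'$ are finite dimensional.

\begin{Lemma}\label{L:Estimate}
Let $F$ be a continuous equivariant map from states on $S$ to states on $S'$, and let $\eta>0$. There is an $n$ such that, for every $M$, some covariant channel $\Phi$ from $S^{\otimes n}$ to $(S')^{\otimes M}$ has the following property. For all $\rho$, each of the $M$ marginals of $\Phi(\rho^{\otimes n})$ is within $\eta$ of $F(\rho)$.
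\end{Lemma}

\begin{proof}
Apply a fixed informationally complete measurement to each copy. Invert the empirical frequencies linearly and take a nearest state $\hat\rho$. By Chebyshev's inequality, $\hat\rho\to\rho$ in probability, uniformly in $\rho$. Let $\Phi_0$ be the channel that then prepares $F(\hat\rho)^{\otimes M}$. As $F$ is uniformly continuous, $\Phi_0$ has the required marginals once $n$ is large, independently of $M$.

Now put $\Phi(X)=\int_Gg^{-1}\cdot\Phi_0(g\cdot X)\,dg$. This is covariant, and the estimate survives because $g^{-1}\cdot F(g\cdot\rho)=F(\rho)$.
\end{proof}

\begin{Proposition}\label{P:Universal}
For $F$ and $\eta$ as above, there is a machine with finite dimensional $C$ for which every $\rho$ has a catalyst with output within $2\eta$ of $F(\rho)$.
\end{Proposition}

\begin{proof}
Start with trivial memory, store $n$ inputs, apply $\Phi$, and emit the $M$ resulting systems one at a time. This takes $n+M$ steps. By Lemma \ref{L:Program}, the output is within $\eta+2n/(n+M)$ of $F(\rho)$. Take $M$ large.
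\end{proof}

It remains to supply equivariant maps. As in \cite{GTW}, we place a bump at one point of an orbit and move it around with the group.

\begin{Lemma}\label{L:Bump}
If $G_\rho\subset G_\sigma$ and $\eta>0$, then there is a continuous equivariant map $F$ on states with $F(\rho)$ within $\eta$ of $\sigma$.
\end{Lemma}

\begin{proof}
By compactness, there is an $r>0$ such that $\|g^{-1}\cdot\rho-\rho\|<r$ implies $\|g\cdot\sigma-\sigma\|<\eta/2$. Let $\varphi(X)=\max(r-\|X-\rho\|,0)$, let $\sigma_0$ be maximally mixed, and set
\[
F(X)=\frac{\epsilon\sigma_0+\int_G\varphi(g^{-1}\cdot X)\,g\cdot\sigma\,dg}{\epsilon+\int_G\varphi(g^{-1}\cdot X)\,dg}.
\]
For $\epsilon>0$ this map is continuous and equivariant. The integral in the denominator is positive at $X=\rho$, so any small $\epsilon$ works.
\end{proof}

\subsection{What a catalyst remembers}

We turn to obstructions. Now $G$ is any Lie group and all systems may be infinite dimensional. Fix a machine $\Lambda$ and an input $\rho$ that has at least one catalyst.

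\begin{Lemma}\label{L:Dilation}
There are a system $E=E_0\otimes S'$ and an isometry $W\colon C\to E\otimes C$ such that $\Lambda(\rho\otimes\tau)=\tr_{E_0}(W\tau W^*)$ for all states $\tau$, and such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $g\in G$ we have $W^*(g\otimes g)W=\chi(g)g$, where $\chi(g)=\tr(\rho g)$.
\item Call a projection $P$ on $C$ \emph{stable} if $(1\otimes P)WP=WP$. The group $G_{\supp\rho}$ permutes the stable projections.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $V\colon S\otimes C\to E_1\otimes S'\otimes C$ be a minimal Stinespring isometry of $\Lambda$. By the covariant Stinespring theorem \cite{Sc}, $E_1$ has a unitary action making $V$ equivariant. This action is strongly continuous, since the vectors $(1\otimes\bra{\zeta})V\xi$ span a dense subspace and $g$ sends such a vector to $(1\otimes\bra{g\zeta})Vg\xi$.

Choose a purification $\psi\in S_0\otimes S$ of $\rho$, with trivial action on $S_0$. Put $E_0=S_0\otimes E_1$ and $W\xi=(1\otimes V)(\psi\otimes\xi)$. Then
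\[
\langle W\zeta,(g\otimes g)W\xi\rangle=\langle\psi\otimes\zeta,g\psi\otimes g\xi\rangle=\chi(g)\langle\zeta,g\xi\rangle,
\]
which is (a). By the Schmidt decomposition of $\psi$, a projection $P$ is stable if and only if $V$ maps $\supp\rho\otimes PC$ into $E_1\otimes S'\otimes PC$. Since $V$ is equivariant, (b) follows.
\end{proof}

In these terms, a state $\tau$ is a catalyst if and only if
\begin{equation}\label{Eq:Catalyst}
\tr\big(\tau W^*(1\otimes X)W\big)=\tr(\tau X)\quad\text{for all bounded $X$}.
\end{equation}
Taking for $X$ the projection onto $\ker\tau$, we see that the support projection of a catalyst is stable. Hence so is the projection $R$ onto the closed span of the supports of all catalysts for $\rho$.

\begin{Notation}
Let $\cB$ be the algebra of bounded operators $X$ on $C$ with $X=RXR$. Put $W_R=WR$ and
\[
\Theta\colon\cB\to\cB,\quad\Theta(X)=W_R^*(1\otimes X)W_R,\qquad\cN=\{X\in\cB\mid\Theta(X)=X\}.
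\]
\end{Notation}

\begin{Lemma}\label{L:Memory}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item An element $X\in\cB$ lies in $\cN$ if and only if $(1\otimes X)W_R=W_RX$. In particular, $\cN$ is a von Neumann algebra with unit $R$. We denote its center by $\cZ$.
\item There is a linear map $\EE\colon\cB\to\cN$ such that $\EE(X)$ is a weak$^*$ cluster point of the averages $\frac1n\sum_{k<n}\Theta^k(X)$.
\item Every element of $\cZ$ commutes with every catalyst.
\item For each bounded $A$ on $S'$ there is a $z_A\in\cZ$ such that $\tr(\sigma A)=\tr(\tau z_A)$ for all catalysts $\tau$, where $\sigma$ is the output of $\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a). Let $X\in\cN$ and $D=(1\otimes X)W_R-W_RX$. Then $D^*D=\Theta(X^*X)-X^*X$. By \eqref{Eq:Catalyst}, $\tr(\tau D^*D)=0$ for all catalysts $\tau$. Thus $D$ vanishes on their supports, and $D=DR=0$. For the converse, multiply by $W_R^*$. The definition shows that $\cN$ is weakly closed and closed under adjoints, and the new description shows that it is closed under products.

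(b). Take the weak$^*$ limit of the averages along a free ultrafilter. It is fixed by $\Theta$, as $\Theta$ is a weak$^*$ continuous contraction. By (a) and \eqref{Eq:Catalyst}, this choice of $\EE$ satisfies
\[
\EE(YXY')=Y\EE(X)Y',\qquad\tr(\tau\EE(X))=\tr(\tau X)
\]
for $Y,Y'\in\cN$ and all catalysts $\tau$.

(c). For $z\in\cZ$ and $X\in\cB$ we get $\tr(\tau zX)=\tr(\tau z\EE(X))=\tr(\tau\EE(X)z)=\tr(\tau Xz)$. Hence $\tau z=z\tau$.

(d). Regard $A$ as an operator on $E$ and let $X=W_R^*(A\otimes1)W_R$, so that $\tr(\sigma A)=\tr(\tau X)$. By (a), $X$ commutes with $\cN$. Therefore so does $z_A=\EE(X)$.
\end{proof}

Thus the output only sees the distribution of $\tau$ over the classical memory $\cZ$. This gives a test for its symmetry.

\begin{Lemma}\label{L:Test}
Every $h\in G_\rho$ commutes with $R$. Let $\tau$ be a catalyst with output $\sigma$. If $\tr((h\cdot\tau)Q)=\tr(\tau Q)$ for all projections $Q\in\cZ$, then $h\in G_\sigma$.
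\end{Lemma}

\begin{proof}
By covariance, $h\cdot\tau$ is a catalyst for $h\cdot\rho=\rho$, and its output is $h\cdot\sigma$. So $h$ permutes the catalysts, and commutes with $R$. The projections span a norm dense subspace of $\cZ$, so the last claim follows from Lemma \ref{L:Memory}(d).
\end{proof}

\subsection{The catalytic Schur lemma}

The next proposition is the heart of the paper. It says that moving one memory sector by the identity component never makes it overlap another. Note that a general element of $G^\circ$ preserves neither $\rho$ nor $R$.

\begin{Proposition}\label{P:Key}
Let $\tau$ be an analytic catalyst and let $Q\in\cZ$ be a projection. Then
\[
(R-Q)\,g\,Q\tau^{1/2}=0\quad\text{for all }g\in G^\circ.
\]
\end{Proposition}

\begin{proof}
Let $\cH$ be the closure of $\cB\tau^{1/2}$ in the Hilbert--Schmidt norm. For $g\in G$ and $X\in\cB$ put
\[
\Gamma_g(X\tau^{1/2})=W_R^*(g\otimes X)W_R\tau^{1/2}.
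\]
By \eqref{Eq:Catalyst}, we have $\|(1\otimes X)W_R\tau^{1/2}\|_2=\|X\tau^{1/2}\|_2$. Hence $\Gamma_g$ is well defined and extends to a contraction of $\cH$. It is strongly continuous in $g$, because the action on $E$ is.

\emph{Claim 1.} Every $Y\in\cH$ with $\Gamma_1Y=Y$ commutes with $Q$.

\emph{Proof of Claim 1.} By the mean ergodic theorem, the averages of the powers of $\Gamma_1$ converge strongly to the projection onto its fixed space. By Lemma \ref{L:Memory}(b), this projection sends $X\tau^{1/2}$ to $\EE(X)\tau^{1/2}$. So the fixed space lies in the closure of $\cN\tau^{1/2}$. Finally, $Q$ commutes with $\cN$, and with $\tau^{1/2}$ by Lemma \ref{L:Memory}(c).

\emph{Claim 2.} The element $Y(g)=(R-Q)gQ\tau^{1/2}$ of $\cH$ satisfies $\Gamma_gY(g)=\chi(g)Y(g)$.

\emph{Proof of Claim 2.} Using Lemma \ref{L:Memory}(a) on both sides, and then Lemma \ref{L:Dilation}(a), we get
\[
W_R^*\big(g\otimes(R-Q)gQ\big)W_R=(R-Q)W^*(g\otimes g)WQ=\chi(g)(R-Q)gQ.
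\]

Now $Y(g)=(R-Q)(g\tau^{1/2})Q$ is analytic in $g$. Suppose that it is not identically zero on the connected group $G^\circ$. Then it is not identically zero near $1$. So there are an element $\xi$ of the Lie algebra, an integer $k\geq0$ and a nonzero $Y_0\in\cH$ with
\[
t^{-k}\,Y(\exp t\xi)\longrightarrow Y_0\quad\text{as }t\to0.
\]
Divide the equation of Claim 2 at $g=\exp t\xi$ by $t^k$, and let $t\to0$. Since $\chi(1)=1$, we obtain $\Gamma_1Y_0=Y_0$. But then Claim 1 gives
\[
Y_0=(R-Q)Y_0Q=(R-Q)QY_0=0,
\]
a contradiction.
\end{proof}

\begin{Theorem}[\textbf{No undertones}]\label{T:Analytic}
Let $G$ be a Lie group. If $\sigma$ is the output of an analytic catalyst for $\rho$, then $G_\rho\cap G^\circ\subset G_\sigma$.
\end{Theorem}

\begin{proof}
Let $h\in G_\rho\cap G^\circ$ and let $Q\in\cZ$ be a projection. Recall that $h$ commutes with $R$. Applying Proposition \ref{P:Key} to $Q$ and to $R-Q$ gives
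\[
hQ\tau^{1/2}=RhQ\tau^{1/2}=QhQ\tau^{1/2}=Qh\tau^{1/2}.
\]
Taking squared norms, we find $\tr(\tau Q)=\tr((h\cdot\tau)Q)$. Now use Lemma \ref{L:Test}.
\end{proof}

\begin{Theorem}[\textbf{Control by stabilizers}]\label{T:Main}
Let $G$ be a compact Lie group, and let $\rho$ and $\sigma$ be states on finite dimensional systems. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\rho$ reaches $\sigma$ with finite dimensional catalysts.
\item $\rho$ reaches $\sigma$ with analytic catalysts.
\item $G_\rho\cap G^\circ\subset G_\sigma$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Example \ref{E:Analytic} shows that (a) implies (b). Being fixed by $G_\rho\cap G^\circ$ is a closed condition, so (b) implies (c) by Theorem \ref{T:Analytic}.

Assume (c), and let $\delta$ be as in Example \ref{E:Register}. The stabilizer of $\rho\otimes\delta$ is $G_\rho\cap G^\circ$. By Lemma \ref{L:Bump} and Proposition \ref{P:Universal}, there is a finite dimensional catalyst $\tau$ for $\rho\otimes\delta$ with output as close to $\sigma$ as we like. Precede its machine by the copying machine of Example \ref{E:Register}. Then $\delta\otimes\tau$ is a catalyst for $\rho$ with the same output.
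\end{proof}

To compare this with \cite{GTW}, we decompose Hermitian operators into simple real representations. Say that $L$ \emph{feeds} $K$ if some state with only trivial and $L$-isotypic components reaches a state with nonzero $K$-isotypic component. Here all systems, including the catalysts, are finite dimensional.

\begin{Corollary}
For simple real representations $L$ and $K$ of a compact Lie group, $L$ feeds $K$ if and only if $\ker L\cap G^\circ\subset\ker K$.
\end{Corollary}

\begin{proof}
Let $N=\ker L\cap G^\circ$. If $L$ feeds $K$, then $K^N\neq0$ by Theorem \ref{T:Main}. Since $N$ is normal and $K$ is simple, $K^N=K$.

Conversely, let $v\in L^{\oplus d}$ list a basis of $L$. Consider $\C\oplus(L^{\oplus d}\otimes_\R\C)$, with a unit vector $e$ spanning the trivial first summand. For small $\epsilon>0$, the operator $1+\epsilon(\ket{v}\bra{e}+\ket{e}\bra{v})$ is a multiple of a state. This state has only trivial and $L$-isotypic components, and its stabilizer is $\ker L$. Do the same for $K$ and apply Theorem \ref{T:Main}.
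\end{proof}

\subsection{Arbitrary catalysts}

Without analyticity a smaller group is protected, for a different reason.

\begin{Theorem}[\textbf{Control by the support}]\label{T:Support}
Let $G$ be a Lie group. If $\sigma$ is the output of any catalyst $\tau$ for $\rho$, then $G_\rho\cap(G_{\supp\rho})^\circ\subset G_\sigma$.
\end{Theorem}

\begin{proof}
\emph{Claim.} Every stable projection $P$ commutes with $R$, and $PR\in\cN$.

\emph{Proof of the claim.} Let $D=(1\otimes P)W-WP$. Stability gives $D^*D=W^*(1\otimes P)W-P$, so $DR=0$ by \eqref{Eq:Catalyst}. For any catalyst $\tau'$ and bounded $X$ it follows that
\[
\tr\big(P\tau'P\,W^*(1\otimes X)W\big)=\tr\big(\tau'W^*(1\otimes PXP)W\big)=\tr(P\tau'P\,X).
\]
Thus $P\tau'P$ is a multiple of a catalyst, and $P$ maps $\supp\tau'$ into $RC$. Therefore $P$ commutes with $R$. The equation $DR=0$ now says that $PR\in\cN$, proving the claim.

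Let $Q\in\cZ$ be a projection. All projections in $\cN$ are stable by Lemma \ref{L:Memory}(a). So $Q$ is stable, and by the claim it commutes with all stable projections. By Lemma \ref{L:Dilation}(b), the same is true of $Q_g=g^{-1}Qg$ for $g\in G_{\supp\rho}$. Hence $Q_gR$ lies in $\cN$ and commutes with all of its projections, that is, $Q_gR\in\cZ$. By Lemma \ref{L:Memory}(c), $Q_g$ commutes with $\tau$.

Write $\tau=\sum_{\lambda>0}\lambda P_\lambda$ for the spectral decomposition. Each $P_\lambda$ has finite rank and commutes with $Q_g$. So $\tr(P_\lambda Q_g)$ is an integer that depends continuously on $g$, and is therefore constant on $(G_{\supp\rho})^\circ$. Thus $\tr((g\cdot\tau)Q)=\tr(\tau Q)$ on this group, and Lemma \ref{L:Test} applies.
\end{proof}

In particular, the no-broadcasting theorem of \cite{LM,MS19} needs no assumption on the size of the catalyst. If $\rho$ has full rank, then neither does Theorem \ref{T:Main}.

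\section{Example: time translations and tori}

In this section the input and output systems are finite dimensional.

\subsection{Overtones}

Let $\R$ act on each system by $e^{-itH}$, and let $P_x$ be the projection onto energy $x$. The \emph{frequencies} of $\rho$ are the differences $x-y$ with $P_x\rho P_y\neq0$. We write $\freq(\rho)\subset\R$ for the additive group that they generate. The following is the statement conjectured in \cite{ST}.

\begin{Theorem}\label{T:Conjecture}
Under time translations, $\rho$ reaches $\sigma$ with finite dimensional catalysts if and only if $\freq(\sigma)\subset\freq(\rho)$.
\end{Theorem}

\begin{proof}
$\Rightarrow$. First let $\sigma$ be the output of a finite dimensional catalyst. Let $A\subset\R$ be the group generated by the energies of $S$, $S'$ and $C$. It is free abelian of finite rank, so $G=\mathrm{Hom}(A,\mathrm{U}(1))$ is a torus with character lattice $A$. Let $g\in G$ act on energy $x$ by the scalar $g(x)$.

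Time translations form a dense subgroup of $G$, since no nontrivial character is trivial on them. So the machine is $G$-covariant, and Theorem \ref{T:Analytic} gives $G_\rho\subset G_\sigma$. As $g$ multiplies $P_x\rho P_y$ by $g(x-y)$, the group $G_\rho$ is the annihilator of $\freq(\rho)$, and likewise for $\sigma$. Pontryagin duality gives $\freq(\sigma)\subset\freq(\rho)$.

This inclusion says that $P_x\sigma P_y=0$ whenever $x-y\notin\freq(\rho)$. It therefore passes to limits of outputs.

$\Leftarrow$. This direction is known \cite{ST,KGS}. It also follows from Theorem \ref{T:Main}, applied to the torus built from the energies of $S$ and $S'$, by restricting to $\R$.
\end{proof}

\begin{Remark}
Thermal operations are covariant under time translation. Hence $\freq(\sigma)\subset\freq(\rho)$ is also necessary for conversion by thermal operations with a finite dimensional catalyst.
\end{Remark}

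\subsection{Undertones: first example}

From now on $G$ is a torus, and we write its characters additively. A unit vector $\xi=\sum_\mu\xi_\mu$ has a weight distribution $d_\xi(\mu)=\|\xi_\mu\|^2$. Tensor products correspond to convolution. The following lemma is standard, see \cite{GS}.

\begin{Lemma}\label{L:Split}
Suppose that $d_\xi=\sum_{j=1}^kp_jd_{\xi_j}$ for unit vectors $\xi_j$ and numbers $p_j>0$. Then there is a covariant instrument which, applied to $\xi$, has outcome $j$ with probability $p_j$ and in that case leaves exactly $\xi_j$.
\end{Lemma}

\begin{proof}
Put $K_j=\sqrt{p_j}\sum_\mu\ket{\xi_{j,\mu}}\bra{\xi_\mu}/\|\xi_\mu\|^2$, where the sum runs over $\xi_\mu\neq0$. These operators are equivariant, and $K_j\xi=\sqrt{p_j}\xi_j$. Moreover, $\sum_jK_j^*K_j$ is the projection onto the closed span of the $\xi_\mu$. On the orthogonal complement, prepare a weight vector and report outcome $1$.
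\end{proof}

\begin{Notation}
The circle acts on $\ell^2(\Z)$, with the $x$th basis vector having weight $x$. For a nonzero summable $r\colon\Z\to\R_{\geq0}$, let $\xi(r)\in\ell^2(\Z)$ be the unit vector that is a positive multiple of $\sqrt r$.
\end{Notation}

\begin{Example}\label{E:Undertone}
We produce the undertone from the introduction. Identify a function on $\Z$ with its generating function in $z$. The input is $\xi(B)$ for $B=(1+z^2)/2$. For $N\geq4$ put
\begin{gather*}
c=\Big(\frac{1+z}2\Big)^4,\qquad m_N=\frac1{(N-2)(N-3)},\qquad
r_N=m_NB^Nc+\frac1{96}B^{N-4}\Big(\frac{1-z^2}2\Big)^4,\\
s=\frac{B^4}2-\frac{(1-z)^4}{96}=\frac{2+4z+6z^2+4z^3+17z^4+12z^6+3z^8}{96}.
\end{gather*}
Then $r_N(1)=m_N$ and
\[
B^4c=sc+r_4,\qquad Br_N=(m_N-m_{N+1})B^{N+1}c+r_{N+1}.
\]

We check that $r_N$ has nonnegative coefficients. Divide the coefficient of $z^{2j}$ in $B^{N-4}((1-z^2)/2)^4$ by that in $B^N$. The quotient is the mean of $\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$ over all $\varepsilon\in\{\pm1\}^N$ with sum $x=N-2j$. By Newton's identities it equals
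\[
\frac{x^4-(6N-8)x^2+3N(N-2)}{N(N-1)(N-2)(N-3)}\geq\frac{-6N^2+18N-16}{N(N-1)(N-2)(N-3)}\geq-6m_N.
\]
Since $B^Nc\geq B^N/16$ coefficientwise, we get $r_N\geq0$.

Now start with $\xi(c)$ in memory, collect four inputs and use Lemma \ref{L:Split}. With probability $1/2$ we obtain $\xi(s)\otimes\xi(c)$, emit $\xi(s)$ and stop. Otherwise we hold $\xi(r_4)$. Whenever we hold $\xi(r_N)$, one more input either returns $\xi(c)$, together with a factor that we discard, or leads to $\xi(r_{N+1})$. This program restores $\xi(c)$, and $T=4+\sum_{N\geq4}m_N=5$.

By Lemma \ref{L:Program}, there is a catalyst whose output is $\frac1{10}\ket{\xi(s)}\bra{\xi(s)}$ plus a multiple of the identity on the span of $\ket0,\dots,\ket8$. This output has frequency $1$. The energy of the catalyst is nonnegative, but its mean is infinite.
\end{Example}

\subsection{Undertones: the sharp threshold}

We now show that Theorem \ref{T:Support} is optimal for tori, and that the exponential moment in Example \ref{E:Analytic} cannot be replaced by a stretched one.

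\begin{Theorem}[\textbf{What arbitrary catalysts can do}]\label{T:Torus}
Let $G$ be a torus and let $0<a<1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\rho$ reaches $\sigma$ with catalysts satisfying $\tr(\tau e^{|H|^a})<\infty$.
\item $\rho$ reaches $\sigma$ with arbitrary catalysts.
\item $G_\rho\cap(G_{\supp\rho})^\circ\subset G_\sigma$.
\end{enumerate}
\end{Theorem}

The proof follows Example \ref{E:Undertone}, with a better choice of $c$. Fix an integer $q\geq1$ and numbers $0<\alpha<\gamma<\beta<1$. Write $\delta_x$ for the point mass at $x\in\Z$, and put
\[
b=\tfrac14(\delta_{-q}+2\delta_0+\delta_q),\qquad f=\tfrac12(\delta_0+\delta_1).
\]
Let $K=128^{1/(1-\gamma)}$. For a parameter $L\geq1$ and $j\geq1$, set
\[
L_j=LK^j,\qquad N_j=\lceil L_j^{2-\gamma}\rceil,\qquad m_j=\exp(-L_j^\alpha),\qquad m_0=1.
\]

\begin{Lemma}\label{L:Repair}
For sufficiently large $L$, there are a probability distribution $c$ on $\Z$ with $c(x)=O(e^{-|x|^\alpha})$, a number $\epsilon>0$, and nonnegative summable functions $r_j$ and $s_j$ for $j\geq0$, such that $r_j\leq m_jc$ and
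\begin{equation}\label{Eq:Repair}
c=\epsilon f*c+s_0*c+r_0,\qquad r_j*b^{*N_{j+1}}=s_{j+1}*c+r_{j+1}.
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: the choice of $c$.} We use Gevrey cutoff functions. For $0<u<v\leq\pi$ there is an even real function on $\R/2\pi\Z$ which is $1$ on $[-u,u]$, is supported in $(-v,v)$, and has Fourier coefficients $O(e^{-|x|^\beta})$. Any Gevrey order strictly between $1$ and $1/\beta$ gives this decay, see \cite[Sections 1.3 and 1.4]{Ho}.

Let $k_1$ be the coefficient sequence of such a function supported in $|t|<\pi/(4q)$. Let $c$ be the convolution of $x\mapsto k_1(x)^2$ with $x\mapsto e^{-|x|^\alpha}$, normalized to have sum one. Since $|x|^\alpha$ is subadditive, we have $c(x)=O(e^{-|x|^\alpha})$ and
\begin{equation}\label{Eq:Shift}
c(x-y)\leq e^{|y|^\alpha}c(x).
\end{equation}
Moreover, the Fourier series $\hat c$ is supported in $|t|\leq\pi/(2q)$.

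Let $k_2$ be the coefficient sequence of a cutoff with $u=\pi/(2q)$ and $v=\pi/q$. Let $\kappa$ be $q(k_2*f)$ on $q\Z$ and zero elsewhere. It is real, and $\kappa(x)=O(e^{-|x|^\beta})$. Its Fourier series is the sum of the translates of $\hat k_2\hat f$ by the $q$ multiples of $2\pi/q$, which agrees with $\hat f$ on the support of $\hat c$. Hence
\[
\kappa*c=f*c.
\]

\emph{Step 2: the recursion.} Write $u=u^+-u^-$ for positive and negative parts. For $0<\epsilon\leq1$, to be chosen after $L$, put $e_0=\epsilon\kappa^+$ and $s_0=\epsilon\kappa^-$. Then put
\begin{gather*}
u_j=(m_j\delta_0-e_j)*b^{*N_{j+1}}-m_{j+1}\delta_0,\\
s_{j+1}=u_j^+,\qquad e_{j+1}=u_j^-,\qquad r_j=(m_j\delta_0-e_j)*c.
\end{gather*}
The identities \eqref{Eq:Repair} and the bound $r_j\leq m_jc$ hold by construction, and each $e_j$ is supported on $q\Z$. It remains to show that $r_j\geq0$. By \eqref{Eq:Shift}, this follows from
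\begin{equation}\label{Eq:Induction}
\sum_{x\in\Z}e_j(qx)w_j(x)\leq\frac{m_j}2,\quad\text{where}\quad
w_j(x)=\exp\big(4L_{j+1}^{\gamma-1}\min(|x|,L_{j+1})+|qx|^\alpha\big).
\end{equation}
We prove this by induction. For $j=0$ it holds when $\epsilon$ is small, since $\alpha<\beta$.

\emph{Step 3: binomial estimates.} Let $p_N(y)=b^{*N}(qy)=4^{-N}\binom{2N}{N+y}$. This function is even and nonincreasing in $|y|$. We have $p_N(0)\geq1/(2N+1)$, and $p_N(y)\leq e^{-y^2/N}$ by Hoeffding's inequality. Furthermore,
\begin{equation}\label{Eq:Ratio}
\frac{p_N(y-1)}{p_N(y)}=\frac{N+y}{N-y+1}\leq e^{4y/N}\quad\text{for }1\leq y\leq N/2.
\end{equation}
Take $L$ so large that, for all $j\geq0$,
\[
L_{j+1}\leq N_{j+1}/2,\qquad 2(2N_{j+1}+1)m_{j+1}\leq m_j.
\]
Then
\begin{equation}\label{Eq:Lower}
u_j\geq\tfrac12m_jb^{*N_{j+1}}-e_j*b^{*N_{j+1}}.
\end{equation}
In particular, $e_{j+1}\leq e_j*b^{*N_{j+1}}$ for all $j$.

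\emph{Step 4: the induction.} Assume \eqref{Eq:Induction} for $j$, and write $\ell=L_{j+1}$ and $N=N_{j+1}$. For $|y|\leq\ell$ and all $x$, monotonicity and \eqref{Eq:Ratio} give
\[
p_N(y-x)\leq p_N\big(\max(|y|-|x|,0)\big)\leq e^{4(\ell/N)\min(|x|,\ell)}p_N(y)\leq w_j(x)p_N(y).
\]
Together with \eqref{Eq:Induction} and \eqref{Eq:Lower}, this shows that $e_{j+1}(qy)=0$ for $|y|\leq\ell$.

Next, $e_{j+1}\leq|\kappa|*b^{*M}$, where $M=N_1+\dots+N_{j+1}\leq4\ell^{2-\gamma}$. If two integers add up to $x$, then one of them has absolute value at least $|x|/2$. So for $|x|>\ell$,
\[
e_{j+1}(qx)\leq A\big(e^{-|x/2|^\beta}+e^{-x^2/(4M)}\big)\leq A\big(e^{-|x/2|^\beta}+e^{-|x|\ell^{\gamma-1}/16}\big),
\]
where $A$ depends only on $\kappa$.

The first summand in the exponent of $w_{j+1}(x)$ is $4(K\ell)^{\gamma-1}\min(|x|,K\ell)$. It is at most $4|x|^\gamma$, and by the choice of $K$ it is also at most $|x|\ell^{\gamma-1}/32$. Since $|x|\ell^{\gamma-1}\geq|x|^\gamma$ for $|x|>\ell$, we conclude that
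\[
\sum_xe_{j+1}(qx)w_{j+1}(x)\leq A\sum_{|x|>\ell}e^{|qx|^\alpha}\big(e^{4|x|^\gamma-|x/2|^\beta}+e^{-|x|^\gamma/32}\big).
\]
As $\alpha<\gamma<\beta$, the right side is at most $e^{-\ell^\alpha}/2=m_{j+1}/2$ once $\ell$ exceeds a constant independent of $j$, $L$ and $\epsilon$. Taking $L$ larger than this constant completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Torus}]
Clearly (a) implies (b), and (b) implies (c) by Theorem \ref{T:Support}. Assume (c).

Write $J=G_{\supp\rho}$ and $q=|J/J^\circ|$. Let $\lambda_1,\dots,\lambda_k$ be a basis of the character lattice of $G/J^\circ$. Their common kernel is $J^\circ$, and each $q\lambda_i$ is trivial on $J$. We write $\xi_i(r)$ for $\xi(r)$ when $G$ acts through $\lambda_i$. Choose $\alpha<\gamma<\beta<1$ with $a(2-\gamma)<\alpha$, and apply Lemma \ref{L:Repair}.

\emph{Claim 1.} An exact copy of $\xi_i(b)$ can be made from the inputs in finite expected time, using a fixed finite dimensional workspace.

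\emph{Proof of Claim 1.} Let $d$ be the rank of $\rho$. Measure whether $d$ inputs lie in the antisymmetric subspace. With positive probability they do, and we are left with a unit vector $\psi$ spanning $\bigwedge^d\supp\rho$. By the Pl\"ucker embedding, the stabilizer of this line is $J$. So the differences of the weights of $\psi$ generate the group of characters trivial on $J$, which contains $q\lambda_i$.

Hence some power $\psi^{\otimes l}$ has two weights that differ by $q\lambda_i$. The weight distribution of $\psi^{\otimes2l}$ then dominates a positive multiple of a translate of that of $\xi_i(b)$. Twisting a system by a character does not change the action on states. So Lemma \ref{L:Split} yields $\xi_i(b)$ with positive probability. Repeat until this happens.

\emph{Claim 2.} Starting from $\xi_i(c)$, we can obtain exactly $\xi_i(f)\otimes\xi_i(c)$ in finite expected time.

\emph{Proof of Claim 2.} An \emph{attempt} begins by applying Lemma \ref{L:Split} to the first identity in \eqref{Eq:Repair}, omitting zero terms. With probability $\epsilon$ it succeeds. Otherwise it either returns $\xi_i(c)$, together with a factor that we discard, or leaves $\xi_i(r_0)$.

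In \emph{stage} $j$ we hold $\xi_i(r_j)$. We make $N_{j+1}$ copies of $\xi_i(b)$ by Claim 1 and use the second identity. This either returns $\xi_i(c)$, again with a factor that we discard, or leads to stage $j+1$. An attempt enters stage $j$ with probability $\sum_xr_j(x)\leq m_j$, and then spends $O(N_{j+1})$ steps there on average. As $\sum_jm_jN_{j+1}<\infty$, an attempt has finite expected length. On average $1/\epsilon$ attempts are needed, which proves the claim.

\emph{The program.} The state
\[
\tilde\rho=\rho\otimes\xi_1(f)\otimes\dots\otimes\xi_k(f)
\]
lives on a finite dimensional system, and its stabilizer is $G_\rho\cap J^\circ\subset G_\sigma$. Given $\eta>0$, choose $F$ for $\tilde\rho$ and $\sigma$ by Lemma \ref{L:Bump}, and then $n$ by Lemma \ref{L:Estimate}.

Start with $\tau_0=\xi_1(c)\otimes\dots\otimes\xi_k(c)$ in memory. Assemble $\tilde\rho^{\otimes n}$ using Claim 2, apply the channel $\Phi$, and emit its $M$ outputs one at a time. This program restores $\tau_0$. Its expected length is $T=T_0+M$, where $T_0$ does not depend on $M$. Lemma \ref{L:Program} gives a catalyst $\tau$ whose output is within $2\eta+2T_0/(T_0+M)$ of $\sigma$. Fix $M$ so that this is at most $3\eta$.

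\emph{The tail.} Call $\tr(\omega e^{|H|^a})$ the cost of a state $\omega$. It is submultiplicative under tensor products, and $\xi_i(c)$ has finite cost because $a<\alpha$. The cost of $\tau$ is $T^{-1}$ times the expected sum of the costs of the memory over one run.

Outside of the stages, the memory is the product of $\tau_0$ and a state with uniformly bounded weights. So these steps contribute a finite amount. In stage $j$, one factor $\xi_i(c)$ is replaced by $\xi_i(r_j)$ and at most $N_{j+1}$ copies of $\xi_i(b)$. Since $r_j\leq m_jc$, the probability of entering stage $j$ times the cost of $\xi_i(r_j)$ is at most $m_j$ times the cost of $\xi_i(c)$. Thus the stages of one attempt contribute at most
\[
A'\sum_jm_jN_{j+1}\exp(A'N_{j+1}^a)
\]
for some constant $A'$. This sum converges, because $N_{j+1}^a=O(L_j^{a(2-\gamma)})$ and $a(2-\gamma)<\alpha$. The expected number of attempts is finite, so $\tau$ has finite cost.
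\end{proof}

\begin{Example}
For the circle, Theorem \ref{T:Torus} is a dichotomy. If the support of $\rho$ is invariant, then $\rho$ reaches exactly the states $\sigma$ with $\freq(\sigma)\subset\freq(\rho)$, and finite dimensional catalysts suffice. If the support is not invariant, then $(G_{\supp\rho})^\circ$ is trivial, and $\rho$ reaches every state with stretched exponential catalysts. Together with Theorem \ref{T:Main}, this gives the catalytic rows of the table in the introduction.
\end{Example}

\begin{Remark}
We leave two questions open. We do not know whether the condition of Theorem \ref{T:Support} is sufficient for nonabelian compact groups. Also, the catalysts of Theorem \ref{T:Torus} have energies unbounded in both directions. Example \ref{E:Undertone} shows that a lower bound on the energy does not prevent undertones, but we have not determined how light the tail can be in that case.
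\end{Remark}

\end{document}
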